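# The probability that a random Bernstein density is monotone or convex

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Shape restrictions are usually imposed on a Bernstein polynomial prior through inequalities between its weights. We determine how much prior probability can be gained by weakening such inequalities. Consider the Bernstein density of order $k$ in each of $d$ coordinates, with weights from a fixed Dirichlet process whose base density is bounded away from zero and infinity. As $k\to\infty$ with $d$ fixed, the negative logarithm of the probability of convexity has exact order $(k\log k)^{(d+1)/4}$ for $d\le3$ and $k^{(d-1)/2}\log k$ for $d\ge3$. For monotonicity along $m$ coordinates the exact order is $k^{(d+m)/(d+m+2)}(\log k)^{2/(d+m+2)}$. For monotone or coordinatewise convex weights it is at least $k^d\log k$. Conditioning on the shape alone makes the density exponentially small on most of the cube, and for convex densities above a small fixed positive level the exact order becomes $k^{d/2}(\log k)^{1+d/2}$. We also show that the least number of nonzero weights in a convex Bernstein density has order $k^{(d-1)/2}$.

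*Some key words:* Bernstein polynomial prior; Convexity; Dirichlet process; Monotonicity; Persistence probability; Shape restriction.

## 1. INTRODUCTION

Bernstein polynomial priors (Petrone, 1999) are convenient for shape-restricted inference, because geometric features of a polynomial can often be read from its coefficients (Chang et al., 2007). Zheng et al. (2009) used a multi-dimensional version, with weights generated by a Dirichlet process, as a prior for the normalized spectral density of a random field. In their Section 6 they gave inequalities on the weights that suffice for monotonicity and, in two dimensions, for convexity. They left open the search for conditions better suited to prior specification. Other sufficient conditions for convexity are known in geometric design (Floater, 1994; Jüttler, 1997).

No sufficient condition can have more prior probability than the shape itself, so the probability of the shape marks the limit of any improvement. It is also the acceptance probability when the restricted prior is sampled by rejection, and the denominator of the Bayes factor of the restricted model against the unrestricted one (Klugkist et al., 2005).

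To our knowledge the order of this probability has not been determined, even in one dimension. The closest work concerns the probability that a random polynomial keeps its sign (Dembo et al., 2002). In particular, Can et al. (2019) showed that a univariate Bernstein polynomial of degree $n$ with independent standard normal coefficients is positive with probability $\exp\{-(c+o(1))n^{1/2}\}$. Their proof uses a Gaussian process limit, which is not available for Dirichlet process weights. The prior mass bounds of posterior contraction theory (Ghosal & van der Vaart, 2001; Kruijer & van der Vaart, 2008) concern neighbourhoods of a fixed density.

Here we obtain matching upper and lower bounds for the logarithm of the probability in every fixed dimension. We assume a common order in all coordinates and a fixed Dirichlet process with base density bounded away from zero and infinity. The conditions of Zheng et al. (2009) turn out to capture a vanishing fraction of the probability of the shape. Most of that probability is carried by steep densities with few non-negligible weights.

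## 2. BERNSTEIN POLYNOMIAL PRIOR AND SHAPE RESTRICTION

### 2·1. *The Prior*

Let $\Delta=[0,1]^d$ and $n=k-1$. For $0\le j\le n$ write $p_j(x)=\binom nj x^j(1-x)^{n-j}$. For $0<x<1$,

$$
\frac{p_j'}{p_j}=\frac{j-nx}{x(1-x)},\qquad
\frac{p_j''}{p_j}=\frac{(j-nx)^2-j(1-x)^2-(n-j)x^2}{x^2(1-x)^2},
\tag{1}
$$

and the last numerator equals $(1-1/n)(j-nx)^2-j(n-j)/n$. Since $p_j(j/n)\ge1/(n+1)$ and the Kullback–Leibler divergence is at most the chi-squared divergence,

$$
p_j(x)\ge\frac1{n+1}\exp\Big\{-\frac{(j-nx)^2}{nx(1-x)}\Big\}.
\tag{2}
$$

For $j\in\{0,\ldots,n\}^d$ and $x\in\Delta$, let $p_j(x)=\prod_i p_{j_i}(x_i)$. A Bernstein density of order $k$ is

$$
b(x)=k^d\sum_j u_jp_j(x),\qquad u_j\ge0,\quad\sum_ju_j=1 .
$$

Under the prior, $u_j$ is the mass given to $\prod_i(j_i/k,(j_i+1)/k]$ by a Dirichlet process with weight parameter $M$ and base measure $G_0$. Throughout, $d$, $M$ and $G_0$ are fixed, and $G_0$ has a density on $\Delta$ bounded away from zero and infinity. This covers the uniform and truncated normal base measures of Zheng et al. (2009). We write $\pi_k$ for the prior given $k$.

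The weights have a Dirichlet distribution with parameters $\alpha_j\asymp n^{-d}$ summing to $M$. Thus $u_j=\gamma_j/S$, where the $\gamma_j$ are independent $\mathrm{Gamma}(\alpha_j,1)$ variables and $S=\sum_j\gamma_j$. The variable $S$ is $\mathrm{Gamma}(M,1)$ and independent of the weights. Hence every event $\mathcal A$ determined by the weights satisfies

$$
\pi_k(\mathcal A)\le C\,\mathrm{pr}(\mathcal A,\ 1/2\le S\le1).
\tag{3}
$$

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences. We write $a_n\asymp b_n$ when $c\le a_n/b_n\le C$. All statements are for sufficiently large $n$.

### 2·2. *Conditions on the Weights*

A cube will mean a closed cube with nonempty interior and sides parallel to the axes. For $1\le m\le d$, a function is $m$-monotone on a cube if it is nondecreasing there along each of the first $m$ coordinates. Reflection of the coordinates gives the same results for nonincreasing functions.

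The monotonicity condition of Zheng et al. (2009) asks that the weights increase along the relevant coordinate. Condition (i) of their convexity criterion asks that the weights have nonnegative second differences along each coordinate. Each therefore implies the event $\mathcal W$ that, on every lattice line parallel to the first axis, the weights are first nonincreasing and then nondecreasing, either part being possibly empty.

PROPOSITION 1. *We have $\pi_k(\mathcal W)\le\exp(-k^d\log k+Ck^d)$.*

## 3. THEORETICAL PROPERTIES OF THE SHAPE-RESTRICTED PRIOR

For $m$-monotonicity define

$$
r_n=n^{(d+m)/(d+m+2)}(\log n)^{2/(d+m+2)},
\tag{4}
$$

and for convexity define

$$
r_n=\begin{cases}(n\log n)^{(d+1)/4},&d\le3,\\ n^{(d-1)/2}\log n,&d\ge3.\end{cases}
\tag{5}
$$

In either case let $s_n=\min(r_n,n)$.

THEOREM 1. *Let $Q\subseteq\Delta$ be a fixed cube. Let $\mathcal S$ be the event that $b$ is $m$-monotone on $Q$, or the event that $b$ is convex on $Q$, and let $r_n$ be given by (4) or (5) accordingly. Under the prior of Section 2·1,*

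$$
-\log\pi_k(\mathcal S)\asymp r_n .
$$

The cube $Q$ may be $\Delta$ itself, or one orthant of the rescaled frequency domain, which is the natural choice for a decreasing spectral density. Together with Proposition 1, the theorem gives

$$
\pi_k(\mathcal W\mid\mathcal S)\le\exp\{-(1+o(1))k^d\log k\}.
$$

In two dimensions, for example, the convexity criterion of Zheng et al. (2009) has probability at most $\exp\{-(1+o(1))k^2\log k\}$. Another sufficient condition has probability at least $\exp\{-C(k\log k)^{3/4}\}$, and no sufficient condition improves on this order. The condition that attains it confines each $\gamma_j$ to an interval; see (6) below.

Next we describe the effect of imposing the shape and nothing else.

THEOREM 2. *In the setting of Theorem 1, for every $\epsilon>0$ there is $c>0$ such that*

$$
\pi_k\big[\mathrm{vol}\{x\in Q:b(x)>e^{-cs_n}\}>\epsilon\ \big|\ \mathcal S\big]\le e^{-r_n}.
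$$

*For convexity, and for monotonicity with $m=d$, every compact set $K$ in the interior of $Q$ has a constant $c>0$ such that $\pi_k(\max_Kb>e^{-cs_n}\mid\mathcal S)\le e^{-r_n}$.*

Thus, when the prior is conditioned on convexity on $\Delta$, all the mass of the density moves to the boundary as $k$ grows. A spectral density is often assumed to be bounded away from zero, and the following theorem gives the corresponding limit for sufficient conditions that respect this assumption.

THEOREM 3. *There is $\beta_0>0$, depending only on $d$, such that for every fixed $0<\beta\le\beta_0$, under the prior of Section 2·1,*

$$
-\log\pi_k(b\text{ is convex and }b\ge\beta\text{ on }\Delta)\asymp k^{d/2}(\log k)^{1+d/2}.
$$

The last result does not depend on the prior.

THEOREM 4. *For a fixed cube $Q\subseteq\Delta$, the least number of nonzero weights in a Bernstein density of order $k$ that is convex on $Q$ has exact order $k^{(d-1)/2}$.*

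For computation, Zheng et al. (2009) truncate the random measure to $L+1$ atoms, which leaves at most $L+1$ nonzero weights. For $d\ge2$, convexity on $Q$ is then impossible once $k>CL^{2/(d-1)}$. This applies equally to their Pitman–Yor and stable-law priors.

## 4. VISIBLE WEIGHTS

The theorems follow from three lemmas. Let $Q\subset(0,1)^d$ be a fixed cube and let $q=\sum_jw_jp_j$ with $w_j\ge0$, not all zero. Call $j$ *visible* if $w_jp_j(x)\ge n^{-d-1}q(x)$ for some $x\in Q$, and let $N$ be the number of visible indices. The first lemma says that a monotone or convex polynomial is either very small on most of $Q$ or has many visible indices.

LEMMA 1. *Let $\sum_jw_j\le1$ and fix $\epsilon,A>0$. In (i)–(iii), assume that $s\ge n^{1/2}$ and $\mathrm{vol}\{x\in Q:q(x)\ge e^{-s}\}\ge\epsilon$. The following hold with $c$ depending only on $d,Q,\epsilon,A$.*

*(i) If $q$ is $m$-monotone on $Q$, then $N\ge c(n/s)^{(d+m)/2}$.*

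*(ii) If $q$ is convex on $Q$, then $N\ge cn^{(d+1)/2}/s$.*

*(iii) If $q$ is convex on $Q$, $d=2$ and $n^{7/10}\le s\le n^{4/5}$, then $N\ge cn^{3/2}(\log n)^{1/2}/s$.*

*(iv) If $|\nabla\log q|\le A$ on $Q$, then $N\ge c(n\log n)^{d/2}$.*

The second lemma bounds the prior probability of each alternative.

LEMMA 2. *Let $q=\sum_j\gamma_jp_j$ and fix $a>0$.*

*(i) If $N_0\ge n^{d/(d+2)+a}$, then $\mathrm{pr}(N\ge N_0,\ 1/2\le S\le1)\le\exp(-cN_0\log n)$.*

*(ii) If $n^{d/(d+2)+a}\le s\le n$, the probability that $q<e^{-s}$ on at least half the volume of $Q$ is at most $e^{-cs}$.*

*(iii) Let $w_j\in[0,1]$, with at most $N_0$ of them nonzero, and let $0<\epsilon\le1$ and $0<\rho\le k^{-d}$. Then*

$$
\mathrm{pr}\{w_j\le\gamma_j\le(1+\epsilon)w_j+\rho\text{ for all }j\}\ge c\rho^M(c\epsilon n^{-d})^{N_0}.
$$

The third supplies the matching examples.

LEMMA 3. *There is a constant $C$ such that, in each case below, one can find $w_j\in[0,1]$, at most $CN_0$ of them nonzero, for which every $q=\sum_j\gamma_jp_j$ with*

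$$
w_j\le\gamma_j\le(1+n^{-C})w_j+e^{-Cs}\quad\text{for all }j
\tag{6}
$$

*has the stated property on $\Delta$.*

*(i) $m$-monotonicity, with $N_0=r_n/\log n$, $s=s_n$ and $r_n$ as in (4).*

*(ii) Convexity, with $N_0=r_n/\log n$, $s=s_n$ and $r_n$ as in (5).*

*(iii) Convexity, with $N_0=n^{(d-1)/2}$ and $s=n$.*

*(iv) Convexity and $\max q\le C\min q$, with $N_0=(n\log n)^{d/2}$ and $s=\log n$.*

The rates balance the two costs $s$ and $N\log n$. A Bernstein density is never smaller than $e^{-Cn}$ on an interior cube, so values of $s$ beyond order $n$ bring no saving. This explains the change in (5) at $d=3$.

Several tools in the proofs are borrowed. Local moment matching is adapted from work on normal mixtures (Ghosal & van der Vaart, 2001; Zhang, 2009). The rank argument behind Lemma 1(iii) and (iv) is a variant of the moment matrix method of Ma et al. (2024). Lemma 2(i) is analogous to bounds on the probability that random points are in convex position (Bárány, 1999).

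## 5. FURTHER DISCUSSION

We have found the largest order of log-probability that a sufficient condition for monotonicity or convexity can have under the Dirichlet process Bernstein prior. The choice of condition also affects the order $k$, because conditioning the whole prior on an event multiplies the prior mass of $k$ by the $\pi_k$-probability of that event. Zheng et al. (2009) use mass proportional to $\exp(-0.05k^2)$ in two dimensions. For large $k$, the factor introduced by their conditions is smaller than this mass itself, whereas the factors in Theorems 1 and 3 leave its leading exponent unchanged.

The examples in Lemma 3 establish sharpness and are not proposed as priors for data analysis. We have not determined the leading constants. Theorems 1–3 do not cover Pitman–Yor weights, whose polynomial decay would require a different version of Lemma 2.

## APPENDIX 1: PROOF OF PROPOSITION 1

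*Proof.* Let $\alpha=\min_j\alpha_j$ and $V_j=\gamma_j^\alpha$. On $[0,1]$ the density of $V_j$ is at most $(\alpha_j/\alpha)/\Gamma(1+\alpha_j)\le C$. The $V_j$ are ordered in the same way as the weights, and they lie in $[0,1]$ when $S\le1$. Exactly $2^{k-1}$ of the $k!$ orderings of a line first decrease and then increase. By (3),

$$
\pi_k(\mathcal W)\le C^{k^d+1}(2^{k-1}/k!)^{k^{d-1}},
$$

and $k!\ge(k/e)^k$ gives the result. □

## APPENDIX 2: PROOF OF LEMMA 1

*Proof.* Put $\theta_i=\log\{x_i/(1-x_i)\}$ and let $\Theta$ be the image of $Q$. Lengths, volumes and gradients in the two coordinate systems are comparable on $Q$. Define

$$
\Lambda(\theta)=\log\sum_jw_je^{j\cdot\theta}\prod_i\binom n{j_i},\qquad
\phi(\theta)=\log q(x)=\Lambda(\theta)-n\sum_i\log(1+e^{\theta_i}).
$$

Then $\phi\le0$ on $\mathbb R^d$. Let $J$ have the distribution $P_\theta(J=j)=w_jp_j(x)/q(x)$. Its mean is $z=\nabla\Lambda\in[0,n]^d$ and its covariance matrix is $\nabla^2\Lambda$. With $D=\mathrm{diag}\{x_i(1-x_i)\}$,

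$$
\nabla\phi=z-nx,\qquad\nabla^2\phi=\nabla^2\Lambda-nD .
$$

For $\theta\in\Theta$, the invisible indices have total $P_\theta$-probability $O(1/n)$.

*Step 1: regular points.* Since $0\le\partial_i\Lambda\le n$, the integral of $\mathrm{tr}\,\nabla^2\Lambda$ over the unit neighbourhood of $\Theta$ is at most $Cn$. Apply the Hardy–Littlewood maximal inequality. Outside a subset of $\Theta$ of any prescribed small volume, the average of this trace over every ball of radius at most one centred at $\theta$ is at most $Cn$.

For such $\theta$, let $R(u)=\Lambda(\theta+u)-\Lambda(\theta)-z(\theta)\cdot u$, a nonnegative convex function. The mean of $R$ over the sphere $|u|=t$ has derivative equal to $t/d$ times the average of the trace over the ball. Hence the mean of $R$ over $|u|\le t$ is at most $Cnt^2$ for $t\le1$. By convexity, $R(u)$ is at most its mean over the ball of radius $|u|$ about $u$, which is at most $2^d$ times its mean over the ball of radius $2|u|$ about zero. For $|u|\ge1/2$ we use $R(u)\le Cn|u|$. Thus

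$$
0\le R(u)\le C_0n|u|^2\qquad(u\in\mathbb R^d).
\tag{7}
$$

By convexity, (7) also gives $|z(\theta+u)-z(\theta)|\le Cn|u|$. It further gives $\mathrm{tr}\,\nabla^2\Lambda(\theta)\le Cn$, so Chebyshev's inequality shows that

$$
\text{some visible index lies within }Cn^{1/2}\text{ of }z(\theta).
\tag{8}
$$

In (i)–(iii), let $i\le m$ in the monotone case and let $i$ be arbitrary in the convex case. On a segment in $\Theta$ parallel to the $i$th axis, $\phi$ has at most two monotone pieces. The integral of $|\partial_i\phi|$ over the part of the segment where $\phi\ge-s$ is therefore at most $2s$.

By Markov's inequality there is a set $E\subset\Theta$, of volume at least $c$ and at distance at least $c$ from the boundary, on which (7) holds, $\phi\ge-s$, and $|\partial_i\phi|\le Cs$ for all these $i$. In (iv) we choose $E$ in the same way without the conditions involving $s$.

*Step 2: part (i).* Since $D\preceq I/4$,

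$$
0\ge\phi(\theta+u)\ge\phi(\theta)+\nabla\phi(\theta)\cdot u-n|u|^2/8 .
$$

Taking $u=4\nabla\phi(\theta)/n$ gives $|\nabla\phi|^2\le ns/2$ on $E$. By (8), each point of $E$ has a visible $j$ with $|j_i-nx_i|\le Cs$ for $i\le m$ and $|j_i-nx_i|\le C(ns)^{1/2}$ for $i>m$. Comparing volumes gives $c\le N(s/n)^{m+(d-m)/2}$.

*Step 3: part (ii).* By (1),

$$
q^{-1}D(\nabla_x^2q)D=\nabla^2\Lambda+\nabla\phi\nabla\phi^{\mathrm T}-\mathrm{diag}\{z_i(1-x_i)^2+(n-z_i)x_i^2\}.
$$

The entries of the last diagonal matrix are at least $cn$. Convexity therefore forces $\nabla^2\Lambda$ to have $d-1$ eigenvalues that are at least $cn$. So the sum of its principal minors of order $d-1$ is at least $cn^{d-1}$, a minor of order zero being one.

Let $E'\subseteq E$ be a set on which $|\nabla\phi|\le G$. We claim that, for every $j$ and $\rho>0$,

$$
\mathrm{vol}\{\theta\in E':|z(\theta)-j|\le\rho\}\le C(\rho/n)^{d-1}(G+\rho)/n .
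\tag{9}
$$

Fix $i$ and $\theta_i$. The map from the other coordinates of $\theta$ to the other coordinates of $z$ is the gradient of a convex function, so it is injective where its Jacobian is nonzero. The integral of the corresponding minor over a section of the set in (9) is thus at most $(2\rho)^{d-1}$. Also $|nx_i-j_i|\le G+\rho$ on this set, which confines $\theta_i$ to an interval of length $C(G+\rho)/n$. Integrating over $\theta_i$ and summing over $i$ proves (9).

Combining (8) and (9), we obtain

$$
N\ge cn^{(d+1)/2}/G\qquad\text{if }\mathrm{vol}(E')\ge c\text{ and }G\ge n^{1/2}.
\tag{10}
$$

The choice $E'=E$, $G=Cs$ proves (ii).

*Step 4: flatness requires many indices.* Put $\ell=n^{-1/2}\log n$. Let $\theta\in E$, and let $e_1,\ldots,e_p$ be either one unit vector or the $d$ coordinate vectors. Suppose that

$$
|\phi(\theta+u)-\phi(\theta)|\le n^{-1/6}\qquad\text{for }u=\textstyle\sum_it_ie_i,\ |t_i|\le\ell .
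\tag{11}
$$

Let $V$ be the set of visible indices within $\rho=C_1n^{1/2}\log n$ of $z(\theta)$, where $C_1$ is large. We show that

$$
|V|\ge c(\log n)^{3p/2}.
\tag{12}
$$

For $u$ as in (11), inequality (7) and Chernoff's bound give

$$
P_{\theta+u}(J=j)\le\exp\{-|j-z(\theta)|^2/(4C_0n)+|j-z(\theta)|\,|u|\}.
$$

This is at most $\exp\{-(\log n)^2\}$ when $|j-z(\theta)|>\rho$. Hence $P_{\theta+u}(J\in V)=1-O(1/n)$.

Set $Y_i=e_i\cdot(J-nx)/(ne_i^{\mathrm T}De_i)^{1/2}$. By (11) and Taylor's theorem,

$$
\Lambda(\theta+u)-\Lambda(\theta)=nx\cdot u+nu^{\mathrm T}Du/2+O(n^{-1/6}).
$$

It follows that, uniformly for $\max_i|\tau_i|\le c\log n$,

$$
\mu(\tau)=E_\theta(e^{\tau\cdot Y};\,J\in V)=e^{|\tau|^2/2}\{1+O(n^{-1/6})\}.
$$

Let $h^2=5p\pi^2/\log n$ and $T=\lfloor c\log n/(2h)\rfloor$. The matrix

$$
H_{ab}=\mu\{(a+b)h\}\,e^{-(|a|^2+|b|^2)h^2},\qquad a,b\in\{0,\ldots,T\}^p,
$$

is a sum of $|V|$ matrices of rank one. Its entries are $e^{-|a-b|^2h^2/2}+O(n^{-1/6})$.

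The leading matrix is the $p$th tensor power of a Toeplitz matrix. By Poisson summation, the symbol of that Toeplitz matrix is

$$
\frac{(2\pi)^{1/2}}h\sum_{l\in\mathbb Z}e^{-(\omega+2\pi l)^2/(2h^2)}\ge e^{-\pi^2/(2h^2)} .
$$

So the leading matrix has smallest eigenvalue at least $n^{-1/10}$, while the error has norm $O(T^pn^{-1/6})$. Therefore $H$ is nonsingular and $|V|\ge(T+1)^p$, which proves (12).

*Step 5: part (iv).* Here (11) holds with $p=d$ throughout $E$, and $z=nx+O(1)$. A given index belongs to $V$ for a set of $\theta$ of volume at most $C(\rho/n)^d$. Integrating (12) over $E$ gives $N(\rho/n)^d\ge c(\log n)^{3d/2}$, as required.

*Step 6: part (iii).* If $|\nabla\phi|\le n^{2/3}$ on half of $E$, then (10) gives $N\ge cn^{5/6}$, which suffices. Otherwise let $E_1$ be the part of $E$ where $|\nabla\phi|>n^{2/3}$, regarded also as a subset of $Q$.

Write $\psi(x)=\log q(x)$ and $K_t=\{x\in Q:\psi(x)\le t\}$. The sets $K_t$ are convex. For $x\in E_1$, let $v$ be a unit vector orthogonal to $\nabla\psi(x)$ and define

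$$
\delta(x)=\sum_\pm\mathrm{dist}(x\pm\ell v,K_{\psi(x)}).
$$

The point $x$ lies on the boundary of $K_{\psi(x)}$, a set with nonempty interior, and $v$ is tangent to that boundary.

Let $\Gamma$ be a periodic arc-length parametrization of such a boundary. Its tangent angle is monotone and changes by $2\pi$ in a period. Hence $\int|\Gamma'(\sigma\pm t)-\Gamma'(\sigma)|\,d\sigma\le2\pi t$ over one period, and

$$
\int|\Gamma(\sigma\pm\ell)-\Gamma(\sigma)\mp\ell\Gamma'(\sigma)|\,d\sigma\le\pi\ell^2 .
$$

The coarea formula, applied to the levels in $[-s,0]$, gives $\int_{E_1}\delta|\nabla\psi|\,dx\le2\pi s\ell^2$. Thus $\delta|\nabla\psi|\le Cs\ell^2$ on a set $E_2\subseteq E_1$ of volume at least $c$.

Fix $x\in E_2$. By (7), $\nabla\phi$ changes by at most $Cn\ell=o(n^{2/3})$ within distance $C\ell$. So $|\nabla\psi|\le C|\nabla\psi(x)|\le Cs$ within distance $2\ell$ of $x$. Comparing $x\pm\ell v$ with its nearest point in $K_{\psi(x)}$ gives $\psi(x\pm\ell v)-\psi(x)\le Cs\ell^2$. Convexity of $q$ then yields

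$$
0\le\psi(x+tv)-\psi(x)\le Cs\ell^2\qquad(|t|\le\ell).
$$

Let $e$ be the unit vector parallel to $D^{-1}v$. The point $\theta+te$ corresponds to $x+tDe+O(t^2)$, where $De$ is parallel to $v$ and $|De|\le1/4$. Hence $|\phi(\theta+te)-\phi(\theta)|\le Cs\ell^2\le n^{-1/6}$ for $|t|\le\ell$. This is (11) with $p=1$.

Integrating (12) over $E_2$ and using (9) with $G=Cs$ and $\rho\le s$, we obtain

$$
c(\log n)^{3/2}\le N(n^{-1/2}\log n)(s/n),
$$

which proves (iii). □

## APPENDIX 3: PROOF OF LEMMA 2

*Proof.* For (i) we may take $N_0$ to be an integer. We use the theorem of Bronshtein (1976): for $0<\eta\le1$, the convex functions on $\Delta$ whose supremum norm and Lipschitz constant are at most a fixed constant can be covered by $\exp(C\eta^{-d/2})$ balls of radius $\eta$ in the supremum norm.

In the notation of Appendix 2, define

$$
\Lambda^*(y)=\max_{\theta\in\Theta}\{ny\cdot\theta-\Lambda(\theta)\},\qquad
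t_j=-\log\gamma_j-\sum_i\log\binom n{j_i}.
$$

Then $\max_\Theta P_\theta(J=j)=\exp\{\Lambda^*(j/n)-t_j\}$. So every visible $j$ satisfies

$$
0\le t_j-\Lambda^*(j/n)\le(d+1)\log n .
$$

When $1/2\le S\le1$, we have $|\Lambda|\le Cn$ on $\Theta$, and $\Lambda^*/n$ belongs to a class covered by Bronshtein's theorem.

Take $\eta=N_0^{-2/d}$. Once a covering ball is fixed, visibility confines $\log\gamma_j$ to a nonrandom interval of length $\lambda=2n\eta+(d+1)\log n$. The density of $\log\gamma_j$ is at most $1/\Gamma(\alpha_j)\le2\alpha_j$. A union bound over balls and sets of $N_0$ indices bounds the probability by

$$
e^{CN_0}\frac{(2M\lambda)^{N_0}}{N_0!}\le\Big\{C\Big(nN_0^{-(d+2)/d}+\frac{\log n}{N_0}\Big)\Big\}^{N_0}\le n^{-cN_0}.
$$

For (ii), divide $Q$ into congruent cells with side between $c_1(s/n)^{1/2}/2$ and $c_1(s/n)^{1/2}$. If $c_1$ is small, (2) gives $p_j(x)\ge e^{-s/2}$ whenever $x$ and $j/n$ lie in the same cell. On the event in question, at least half the cells contain a point where $q<e^{-s}$. In these cells every $\gamma_j$ is less than $e^{-s/2}$.

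The $\alpha_j$ belonging to any half of the cells sum to at least $c$, and

$$
\mathrm{pr}(\gamma_j<y)\le y^{\alpha_j}/\Gamma(1+\alpha_j)\le(ey)^{\alpha_j}.
$$

A union bound over sets of cells gives $\exp\{C(n/s)^{d/2}-cs\}$. This proves (ii), since $(n/s)^{d/2}=o(s)$.

For (iii), an index with $w_j=0$ contributes probability at least $e^{-\rho}\rho^{\alpha_j}$. If $w_j>0$, the permitted interval contains $[v,(1+\epsilon)v]$ with $v=\max(w_j,\rho/2)$. This interval has probability at least $c\alpha_j\epsilon(\rho/2)^{\alpha_j}$. Multiplying over $j$ and using $\sum_j\alpha_j=M$ completes the proof. □

## APPENDIX 4: PROOF OF LEMMA 3

The examples are products of univariate polynomials with nonnegative Bernstein coefficients. Call such a polynomial $g=\sum_jw_jp_j$ *stable* if

$$
\sum_jw_j(|p_j'|+|p_j''|)\le n^Cg\quad\text{on }[0,1].
$$

A sufficient condition is that, for a fixed $A>0$,

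$$
w_j\le n^{Aj}w_0,\qquad w_{n-j}\le n^{Aj}w_n\qquad(1\le j\le n).
\tag{13}
$$

Indeed, (1) suffices when $\min(x,1-x)\ge n^{-A-2}$. For $x<n^{-A-2}$, use $|p_j'|+|p_j''|\le Cn^{j+2}x^{\max(j-2,0)}$ and $g\ge w_0/2$. The other endpoint is symmetric.

LEMMA 4. *Let $R$ be an integer with $\log n\le R\le2(n/\log n)^{1/2}$. There are polynomials $f$ and $g$, each with coefficients in $[0,1]$ and at most $R+3$ of them nonzero, such that $g$ is stable and, uniformly on $[0,1]$,*

$$
f\ge e^{-Cn/R^2},\qquad g\ge e^{-Cn/R},\qquad g'\ge g/2,\qquad gg''\ge\{1-o(1)\}g'^2 .
$$

*Proof.* Put $\kappa=n/R^2\ge(\log n)/4$. For $0\le l\le R$, let $j_l=\lfloor n\sin^2\{\pi l/(2R)\}\rfloor$ and $l^*=1+\min(l,R-l)$. For $1\le l\le R$, let $\xi_l=(j_{l-1}+j_l)/(2n)$. Then

$$
j_l-j_{l-1}\asymp\kappa l^*,\qquad n\xi_l(1-\xi_l)\asymp\kappa l^{*2},\qquad j_l(n-j_l)/n\le C\kappa l^{*2}.
\tag{14}
$$

Take $f=\sum_lp_{j_l}$. By (2) and (14), $p_{j_l}\ge e^{-C\kappa}$ on $[\xi_l,\xi_{l+1}]$ for $1\le l<R$. The same bound holds for $p_0$ on $[0,\xi_1]$ and for $p_n$ on $[\xi_R,1]$, by monotonicity. This proves the claim for $f$.

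To construct $g$, let $P_0=p_0+2p_1+4p_2$, let $P_l=p_{j_l}$ for $l\ge1$, and let $\xi_0=n^{-2}$. Define

$$
g=\sum_{l=0}^Ra_lP_l,\qquad a_0=1,\qquad a_{l+1}P_{l+1}(\xi_l)=n^{10}a_lP_l(\xi_l)\quad(0\le l<R).
$$

We have $4\le a_1\le n^{C\kappa}$. For $l\ge1$ we have $1\le a_{l+1}/a_l\le e^{C\kappa}$. Here the upper bound follows from (2) and (14), and the lower bound holds because $p_j(x)$ decreases in $j$ for $j\ge nx$. Thus $a_R$ is the largest coefficient and $\log a_l\le C\kappa(l+\log n)$. As $j_l\ge c\kappa l$, condition (13) holds. Also $\log a_R\le Cn/R$.

Each $P_l$ satisfies

$$
P_l'\ge P_l,\qquad P_lP_l''\ge(1-C/\kappa)P_l'^2
\tag{15}
$$

on $[0,\xi_l]$. For $l\ge1$ this follows from (1) and (14). For $l=0$ it follows from $P_0=1+O(1/n)$, $P_0'=n+O(1)$ and $P_0''=n^2+O(n)$ on $[0,n^{-2}]$. For $P_R=x^n$, (15) holds on all of $[0,1]$.

Fix $0<x<1$. Let $l$ be the least index with $x\le\xi_l$, or $l=R$ if there is none. By the Cauchy–Schwarz inequality, $G=\sum_{i\ge l}a_iP_i$ satisfies (15) at $x$. In particular $G',G''\ge G/2$.

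For $i<l$, the ratios $P_i/P_{i+1}$ are decreasing, so $a_iP_i\le n^{-10}a_lP_l$ at $\xi_{l-1}$. The function $P_i/\{P_lx^2(1-x)^2\}$ is also decreasing, because $j_l$ exceeds every index in $P_i$ by at least two. Since $\xi_{l-1}(1-\xi_{l-1})\ge n^{-2}/2$, formula (1) gives

$$
a_i(P_i+|P_i'|+|P_i''|)\le Cn^{-4}a_lP_l\quad\text{at }x .
$$

Consequently $g,g',g''$ equal $G,G',G''$ up to factors $1+O(n^{-3})$. This proves the two differential inequalities, which extend to the endpoints by continuity. Finally $g\ge g(0)=1$, and we divide by $a_R$. □

LEMMA 5. *For $n^{-2}\le\eta\le1/2$ there is $F=\sum_jw_jp_j$, with $w_0=w_n=1$, $0\le w_j\le n^C$ and at most $C\{n\log(1/\eta)\}^{1/2}$ nonzero coefficients, such that on $[0,1]$*

$$
|F-1|+n^{-1/2}|F'|+n^{-1}|F''|\le C\eta .
$$

*The constants do not depend on $\eta$.*

*Proof.* Put $w_j=1$ when $\min(j,n-j)\le n^{1/2}$. We describe the construction for the remaining $j\le n/2$; the indices above $n/2$ are treated in the same way after reflection. Group the indices according to $\nu/2<j\le\nu$, where $\nu=2^{-i}n$ and $i\ge1$. For each nonempty group set

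$$
\lambda=i+\log(1/\eta)=O(\log n),\qquad W=(\nu\lambda)^{1/2}=o(\nu).
$$

Split the group into blocks of $\lfloor W\rfloor$ consecutive integers, with possibly one shorter block. For a block $B$, fix $j_B\in B$ and let $B'=\{j:|j-j_B|\le4W\}$. The sets $B'$ have bounded overlap, and $\min(j,n-j)\asymp\nu$ on $B'$.

The second differences of $\log\binom nj$ are $O(1/\nu)$ on $B'$. Hence, for $0<y<1$ and $j\in B'$,

$$
p_j(y)=p_{j_B}(y)\,e^{u(j-j_B)}\rho_j,\qquad|\log\rho_j|\le C\lambda,
$$

where $u$ does not depend on $j$ and $\rho_j$ does not depend on $y$.

Let $H=\lceil A\lambda\rceil$ for a large constant $A$. By Carathéodory's theorem, choose $w_j\ge0$ on $B$, with at most $H+3$ of them nonzero, such that

$$
\sum_{j\in B}(w_j-1)\rho_jj^a=0\qquad(0\le a\le H+2).
$$

The equation for $a=0$ gives $w_j\le n^C$. A group receives $O\{(\nu\lambda)^{1/2}\}$ nonzero coefficients, and summing over $i$ gives the stated total.

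Let $P$ be a polynomial of degree at most two. Subtract from $e^{u(j-j_B)}$ its Taylor polynomial of degree $H$. On $B$ the remainder is at most $2^{-H}e^{2W|u|}$. On the other hand, at least $W$ indices in $B'$ satisfy $u(j-j_B)\ge2W|u|$. Thus, if $A$ is large enough,

$$
\Big|\sum_{j\in B}(w_j-1)P(j)p_j(y)\Big|
\le Ce^{C\lambda}2^{-H}\max_B|P|\sum_{j\in B'}p_j(y)
\le e^{-2\lambda}\max_B|P|\sum_{j\in B'}p_j(y).
\tag{16}
$$

Taking $P=1$ and summing over blocks gives $|F-1|\le C\eta$.

Now let $y\le1/2$ and $\mu=ny$, and let $P$ be the second numerator in (1). For every $j\in B'$,

$$
\max_B|P|\le C\lambda\{(j-\mu)^2+j+\mu\},\qquad\lambda e^{-2\lambda}\le C\eta\min(j,n-j)/n .
$$

With $J\sim\mathrm{Binomial}(n,y)$, inequality (16) gives

$$
|F''(y)|\le\frac{C\eta}{ny^2}\,E\big[J\{(J-\mu)^2+J+\mu\};\,J\ge2\big].
$$

The expectation is at most $C\mu^2$. For $\mu\ge1$ this follows from the first three binomial moments, and for $\mu\le1$ from $\mathrm{pr}(J=j)\le\mu^j/j!$. Hence $|F''|\le C\eta n$, and the case $y\ge1/2$ is symmetric. Taylor's theorem on an interval of length $n^{-1/2}$ gives the bound on $F'$. □

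LEMMA 6. *There is $\delta_0>0$ such that, for $1/n\le\delta\le\delta_0$, some stable polynomial $h$ has coefficients in $[0,1]$, at most $C\{n\log(1/\delta)\}^{1/2}$ of them nonzero, and satisfies on $[0,1]$*

$$
h\ge n^{-C}e^{-C\delta n},\qquad|(\log h)'|\le C\delta n,\qquad(\log h)''\ge c\delta n .
$$

*The constants do not depend on $\delta$.*

*Proof.* Take $F$ from Lemma 5 with $\eta=\delta^2$, so that $1/2\le F\le2$ when $\delta_0$ is small. Define

$$
h=\sum_jw_jc_jp_j,\qquad c_j=\int_{-1}^1\exp\{t(j-n/2)-nt^2/(2\delta)\}\,dt .
$$

Then $c/n\le c_j\le c_0=c_n\le Ce^{\delta n/8}$. So (13) holds, and the lower bound on $h$ follows after division by the largest coefficient. This division does not affect the derivatives of $\log h$.

With $y_t=ye^t/(1-y+ye^t)$, we have $h(y)=\int_{-1}^1e^{L(t,y)}dt$, where

$$
L=-V+\log F(y_t),\qquad V=\frac{nt^2}{2\delta}+\frac{nt}2-n\log(1-y+ye^t).
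$$

Fix $y$ and regard $t$ as a random variable with density proportional to $e^L$ on $[-1,1]$. Since $n/(2\delta)\le\partial_t^2V\le n/\delta$ and $|\partial_tV(0,y)|\le n/2$, the minimizer $t_0$ of $V$ satisfies $|t_0|\le\delta$. The density of $t$ is at most

$$
C(n/\delta)^{1/2}\exp\{-n(t-t_0)^2/(4\delta)\}.
$$

Therefore $E(t^2)\le C(\delta^2+\delta/n)\le C\delta^2$ and $\mathrm{var}(t)\ge c\delta/n$.

The function $a(t)=(e^t-1)/(1-y+ye^t)$ has $a(0)=0$ and $e^{-1}\le a'\le e$. Hence the same two moment bounds hold for $a(t)$. By Lemma 5,

$$
\partial_yL=na(t)+O(\delta^2n^{1/2}),\qquad\partial_y^2L=-na(t)^2+O(\delta^2n).
$$

It follows that $(\log h)'=E(\partial_yL)=O(\delta n)$ and

$$
(\log h)''=\mathrm{var}(\partial_yL)+E(\partial_y^2L)\ge c\delta n-C\delta^2n .
$$

A small choice of $\delta_0$ completes the proof. □

*Proof of Lemma 3.* In each case we construct $q_0=\sum_jw_jp_j$ with $w_j\in[0,1]$, at most $CN_0$ nonzero coefficients, and $q_0\ge e^{-Cs}$ on $\Delta$.

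For (i), take $g$ from Lemma 4 with $R=\lceil n/s\rceil$, and take $f$ from Lemma 4 with $R=\lceil(n/s)^{1/2}\rceil$. Let

$$
q_0=\prod_{i\le m}g(x_i)\prod_{i>m}f(x_i).
$$

It has at most $C(n/s)^{(d+m)/2}=Cr_n/\log n$ nonzero coefficients, and $\partial_iq_0\ge q_0/2$ for $i\le m$.

For (ii) and (iii), let $q_0=g(x_1)\prod_{i\ge2}h(x_i)$, with $h$ from Lemma 6. Suppose that $g''\ge g/8$ and $gg''\ge(1-\zeta)g'^2$, where $1/n\le\zeta=o(1)$. For $v\in\mathbb R^d$ put $U=\sum_{i\ge2}v_i(\log h)'(x_i)$. We have $g''/g\ge\zeta/8+(1-\zeta)^2(g'/g)^2$, so completing a square gives

$$
\begin{aligned}
\frac{v^{\mathrm T}(\nabla^2q_0)v}{q_0}
&=v_1^2\frac{g''}g+2v_1\frac{g'}gU+U^2+\sum_{i\ge2}v_i^2(\log h)''(x_i)\\
&\ge\frac{\zeta v_1^2}8-3\zeta U^2+c\delta n\sum_{i\ge2}v_i^2\\
&\ge\frac{\zeta v_1^2}8+\delta n(c-C\zeta\delta n)\sum_{i\ge2}v_i^2 .
\end{aligned}
$$

Hence $\nabla^2q_0\succeq(c/n)q_0I$ whenever $\zeta\delta n$ is sufficiently small.

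For (iii), choose $g=x^n+(1-x)^n$, $\zeta=1/n$, and a small constant $\delta$. This $g$ is stable and at least $2^{1-n}$. It satisfies $g''\ge g$, and $gg''\ge(1-1/n)g'^2$ by the Cauchy–Schwarz inequality. The product has at most $Cn^{(d-1)/2}$ nonzero coefficients. This also covers (ii) for $d\ge3$.

For (ii) with $d\le2$, choose $g$ from Lemma 4 with $R=\lceil n/s\rceil$, and choose $\delta=1/n$. Then $\zeta\delta n\to0$, and the number of nonzero coefficients is at most $C(n/s)(n\log n)^{(d-1)/2}=Cr_n/\log n$.

For (iv), take $q_0=\prod_{i=1}^dh(x_i)$ with $\delta=1/n$. Then $\nabla^2q_0\succeq cq_0I$ and $\max q_0\le C\min q_0$.

Finally, suppose that $w_j\le\gamma_j\le(1+\epsilon)w_j+\rho$ for all $j$. Then $q_0\le q\le(1+\epsilon)q_0+\rho$. In one dimension, $\sum_j|p_j'|\le2n$ and $\sum_j|p_j''|\le4n^2$. By the stability of $g$ and $h$, the derivatives $\partial_i(q-q_0)$, $i\le m$, in case (i), and all second derivatives of $q-q_0$ in the other cases, are bounded in absolute value by

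$$
\epsilon n^Cq_0+Cn^2\rho .
$$

This is at most $n^{-2}q_0$ when $\epsilon=n^{-C'}$ and $\rho=e^{-C's}$ with $C'$ large. So $q$ retains the required property. □

## APPENDIX 5: PROOFS OF THEOREMS 1–4

Let $q=\sum_j\gamma_jp_j$, so that $b=k^dq/S$.

*Proof of Theorem 4.* Pass to a subcube of $Q$ contained in $(0,1)^d$. On it every $p_j$ is at least $e^{-Cn}$, and hence so is $\sum_ju_jp_j$. Lemma 1(ii) with $s=Cn$ shows that convexity implies

$$
N\ge cn^{(d-1)/2}.
\tag{17}
$$

Visible indices have nonzero weights, which gives the lower bound. For the upper bound, take $\gamma_j=w_j$ in Lemma 3(iii) and normalize. □

*Proof of Theorem 1.* Lemma 3(i) and (ii) and Lemma 2(iii) give

$$
\pi_k(\mathcal S)\ge\exp\{-C(s_n+r_n)\}\ge e^{-Cr_n}.
\tag{18}
$$

For the reverse inequality, fix a subcube $Q'\subseteq Q\cap(0,1)^d$, and fix $\epsilon>0$ and $0<\eta\le1$. Suppose that $\mathcal S$ occurs, that $1/2\le S\le1$, and that $q\ge e^{-\eta s_n}$ on a subset of $Q'$ of volume at least $\epsilon$.

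Apply Lemma 1 with $s=\eta s_n$, using part (i) for monotonicity, part (iii) for convexity with $d=2$, and part (ii) otherwise. In each case (4) or (5) gives $N\ge cr_n/(\eta\log n)$, with $c$ independent of $\eta$. The exponent of $n$ in $r_n$ exceeds $d/(d+2)$. Hence Lemma 2(i) gives

$$
\mathrm{pr}\big[\mathcal S,\ 1/2\le S\le1,\ \mathrm{vol}\{x\in Q':q\ge e^{-\eta s_n}\}\ge\epsilon\big]\le e^{-c_1r_n/\eta},
\tag{19}
$$

where $c_1$ does not depend on $\eta$.

For monotonicity, and for convexity with $d\le2$, we have $s_n=r_n$. Take $\eta=1$ and $\epsilon=\mathrm{vol}(Q')/2$. Then (19), Lemma 2(ii) and (3) give $\pi_k(\mathcal S)\le e^{-cr_n}$. For convexity with $d\ge3$, the same bound follows from (17), Lemma 2(i) and (3). □

*Proof of Theorem 2.* Choose $Q'$ as above with $\mathrm{vol}(Q\setminus Q')\le\epsilon/2$. When $S\ge1/2$, the inequality $b>e^{-\eta s_n/2}$ implies $q\ge e^{-\eta s_n}$. By (3), (18) and (19) with $\epsilon/2$ in place of $\epsilon$, the conditional probability in the theorem, with $c=\eta/2$, is at most $C\exp(Cr_n-c_1r_n/\eta)$. A small fixed $\eta$ proves the first assertion.

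Suppose that $b$ is convex or $d$-monotone on $Q$ and exceeds a level at $x_0\in K$. Then it exceeds that level on the intersection of $Q$ with a half-space or an orthant based at $x_0$. This intersection has volume bounded below in terms of $K$ and $Q$, so the second assertion follows from the first. □

*Proof of Theorem 3.* Since $b=q/\int_\Delta q$, the event in Lemma 3(iv) makes $b$ convex and at least $\beta_0=1/C$. By Lemma 2(iii), its probability is at least $\exp\{-C(n\log n)^{d/2}\log n\}$.

Conversely, a convex density at a point is at most its average over any cube in $\Delta$ centred there. It is therefore bounded by a constant on $[1/8,7/8]^d$, and hence has a bounded Lipschitz constant on $Q=[1/4,3/4]^d$. If also $b\ge\beta$, then $|\nabla\log q|\le C/\beta$ on $Q$. Lemma 1(iv), Lemma 2(i) and (3) bound the probability by $\exp\{-c(n\log n)^{d/2}\log n\}$. □
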